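# Tightness for 2-Almost Balanced Models by Interval Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Weller's theorem that the LP relaxation on the triplet-consistent polytope is tight for every rerooting of a binary pairwise model whose uprooted model is 2-almost balanced. A feasible point of the relaxation assigns an interval to each variable. We draw one uniform random number and set to 1 the variables whose intervals contain it. The triangle inequalities show directly that the expected score is at least the LP score. The proof assumes no earlier result on almost balanced models, flows or signed minors.

## 1. Introduction

Finding a most probable (MAP) configuration of a binary pairwise graphical model is NP-hard, so it is useful to know when a linear programming (LP) relaxation solves the problem exactly. Weller (2016a) studied this question for LP+TRI, the relaxation that enforces consistency on triplets of variables. He *uproots* a model $M$ to a model $M^+$ by replacing its singleton potentials with edges to one extra variable. His main tightness result, Theorem 4, says that LP+TRI is exact if deleting two variables from $M^+$ leaves a balanced model. He deduces it from his Theorem 3, that the LP optimum does not depend on the root, together with a theorem of Weller et al. (2016) which carries most of the difficulty.

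We prove Theorem 4 directly. Call the two deleted variables $X_s$ and $X_t$. The argument has three steps.

- A feasible point of the LP gives a distance $d_{ij}$ between any two variables, namely their local probability of disagreeing.
- Give $X_i$ the interval with centre $d_{si}$ and radius $d_{ti}$. These intervals share a point and fit in a window of length 2.
- A uniform point of the window determines a configuration. Disagreement probabilities are preserved on edges at $s$ or $t$, and do not increase on the other edges, which we may take to be attractive.

**Contributions.** After the definitions in §2, we record the triangle inequalities in §3, analyze the rounding in §4, and deduce Theorem 4 in §5. The proof does not use Theorem 3, but we also prove that result in the Appendix. Both theorems keep their numbers from Weller (2016a). Our contribution is the direct proof of Theorem 4.

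**Related Work.** We know of three earlier routes to this theorem. The first passes through Weller et al. (2016), who treat almost balanced models by fixing one marginal and analyzing perturbations of optimal points. The second passes through the more general characterization of tightness by forbidden signed minors (Weller, 2016b; see also Michini, 2021). This rests on the theorem of Guenin (2001), whose shortened proof (Schrijver, 2002) still uses Lehman's theorem on minimally nonideal matrices. The third passes through the result of Barahona (1980; 1983) that a graph is weakly bipartite if two vertices meet all its odd cycles, a consequence of the two-commodity flow theorem of Hu (1963).

The ideas closest to ours come from the study of such flows. Karzanov (1985) packs cuts so as to realize all distances from two given vertices; Schrijver (1991) gives a short proof. Linial et al. (1995) treat two commodities by using distances to terminals as coordinates and applying the isometry between the $\ell_\infty$ and $\ell_1$ planes. Our interval endpoints are these rotated coordinates, and we claim no novelty for them. Rounding with a shared uniform threshold is also standard (Bertsimas et al., 1999). The embedding alone gives a nonnegative combination of cuts, whereas tightness requires a convex combination. The observation used here is that the four triplet constraints on $\{s,t,i\}$ supply exactly this normalization, so no reduction to flows is needed.

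## 2. Preliminaries

A model $M$ on variables $X_1,\dots,X_n\in\{0,1\}$ has score

$$\theta(x)=\sum_{i=1}^n\theta_ix_i-\frac12\sum_{1\le i<j\le n}W_{ij}\,\mathbb 1[x_i\ne x_j],$$

with arbitrary real parameters and $W_{ij}=0$ on non-edges. Put $\mathcal V'=\{0,\dots,n\}$ and $W_{0i}=-2\theta_i$. The *uprooted* model $M^+$ has score

$$\phi(y)=-\frac12\sum_{0\le i<j\le n}W_{ij}\,\mathbb 1[y_i\ne y_j],\qquad y\in\{0,1\}^{\mathcal V'}.$$

For $r\in\mathcal V'$, the *rerooting* $M_r$ is obtained by fixing $y_r=0$, so $M_0=M$. Complementing all coordinates preserves $\phi$. Hence every $M_r$ has the same MAP score $\phi^*=\max_y\phi(y)$.

### 2.1. Balanced and 2-Almost Balanced Models

A model is *attractive* if all its edge weights are nonnegative. *Flipping* a set $S$ of variables exchanges their labels 0 and 1, and negates the weight of each edge with exactly one end in $S$. A model is *balanced* if some flip makes it attractive.

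We call $M^+$ *2-almost balanced* if deleting some two variables $X_s,X_t$ leaves a balanced model. That is, after a suitable flip,

$$W_{ij}\ge0\quad\text{whenever } i,j\notin\{s,t\}.\tag{1}$$

### 2.2. The Triplet Polytope

Consider a family of *local distributions*, one on each set of at most three variables of $M_r$, which are consistent under marginalization. The polytope $\mathrm{TRI}(M_r)$ consists of the vectors of marginals $\mu_i=p(X_i=1)$ and $\mu_{ij}=p(X_i\ne X_j)$ of all such families.

**Notation.** We store these marginals in a symmetric array $d$ on $\mathcal V'$, with $d_{ri}=\mu_i$ and $d_{ij}=\mu_{ij}$ for distinct $i,j\neq r$, and with zero diagonal.

LP+TRI for $M_r$ maximizes

$$L(d)=-\frac12\sum_{0\le i<j\le n}W_{ij}\,d_{ij}$$

over $\mathrm{TRI}(M_r)$. Coordinates of non-edges have weight zero, so it makes no difference whether they are kept or projected out. Every configuration gives an integral vertex with the same score, so the optimum is at least $\phi^*$. The relaxation is *tight* if the optimum equals $\phi^*$, or equivalently if it is attained at an integral vertex.

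## 3. Uprooting the Relaxation

The *semimetric polytope* MET consists of the symmetric arrays on $\mathcal V'$ with zero diagonal that satisfy

$$d_{ij}\le d_{ik}+d_{jk},\qquad d_{ij}+d_{ik}+d_{jk}\le2\qquad\text{for all } i,j,k\in\mathcal V'.\tag{2}$$

Indices may repeat; those cases amount to $0\le d_{ij}\le1$. Flipping $S$ acts on arrays by replacing $d_{ij}$ with $1-d_{ij}$ when exactly one of $i,j$ lies in $S$. The following facts are standard (Deza and Laurent, 1997).

**Lemma 1.** *(i) $\mathrm{TRI}(M_r)\subseteq\mathrm{MET}$ for every $r$. (ii) Flipping the same set in the model and in $d$ preserves membership of $d$ in MET, and preserves $L(d)-\phi^*$.*

*Proof.* (i) Among three bits, either zero or two pairs disagree, so their disagreement indicators satisfy (2). Take expectations under the local distribution, treating $X_r$ as the constant 0.

(ii) It suffices to flip one variable $k$. The bounds $0\le d_{ij}\le 1$ are preserved. For distinct $i,j,k$, the flip exchanges the two inequalities displayed in (2), and exchanges $d_{ik}\le d_{ij}+d_{jk}$ with $d_{jk}\le d_{ij}+d_{ik}$. Since $(-W)(1-d)=Wd-W$, it adds the same constant to $L(d)$ and to the score of every configuration. □

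## 4. Rounding with Intervals

**Lemma 2.** *For any $d\in\mathrm{MET}$ and $s,t\in\mathcal V'$, there is a random configuration $Y\in\{0,1\}^{\mathcal V'}$ such that $\Pr(Y_i\ne Y_j)\le d_{ij}$ for all $i,j$, with equality whenever $i$ or $j$ lies in $\{s,t\}$.*

*Proof.* Let $c=d_{st}$, draw $U$ uniformly from the window $[-c,\,2-c]$, and set

$$Y_i=\mathbb 1[U\in I_i],\qquad I_i=[\,d_{si}-d_{ti},\ d_{si}+d_{ti}\,].\tag{3}$$

The four inequalities (2) on $s,t,i$ read

$$-c\ \le\ d_{si}-d_{ti}\ \le\ c\ \le\ d_{si}+d_{ti}\ \le\ 2-c.$$

So every $I_i$ lies in the window and contains $c$. Apart from endpoints, $Y_i\ne Y_j$ therefore holds exactly when $U$ falls between the left ends of $I_i$ and $I_j$, or between their right ends. Writing $a=d_{si}-d_{sj}$ and $b=d_{ti}-d_{tj}$, we obtain

$$\Pr(Y_i\ne Y_j)=\frac{|a-b|+|a+b|}{2}=\max(|a|,|b|)\le d_{ij},$$

where the last step is the triangle inequality. If $s\in\{i,j\}$ then $|a|=d_{ij}$, and if $t\in\{i,j\}$ then $|b|=d_{ij}$. □

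## 5. Tightness on the Triplet Polytope

### 5.1. The Two Theorems

**Theorem 3** (Weller, 2016a)**.** *All rerootings of $M$ have the same LP+TRI optimum. Consequently, if LP+TRI is tight for one of them, it is tight for all.*

This is proved in the Appendix and is not needed for what follows.

**Theorem 4** (Weller, 2016a)**.** *If $M^+$ is 2-almost balanced, then LP+TRI is tight for $M$ and for every rerooting $M_r$.*

*Proof.* By Lemma 1(i), it suffices to show that $L(d)\le\phi^*$ for all $d\in\mathrm{MET}$. By Lemma 1(ii), we may assume (1). With $Y$ from Lemma 2,

$$\phi^*-L(d)\ \ge\ \mathbb E\,\phi(Y)-L(d)\ =\ \frac12\sum_{i<j}W_{ij}\bigl(d_{ij}-\Pr(Y_i\ne Y_j)\bigr)\ \ge\ 0.\tag{4}$$

Indeed, each term involving $s$ or $t$ vanishes, and each other term is a product of two nonnegative numbers. □

### 5.2. Remarks

**Recovering a MAP configuration.** If $d$ is optimal, then (4) holds with equality, so $\phi(Y)=\phi^*$ almost surely. Since $Y$ is constant between consecutive interval endpoints, *every* value of $U$ in the window other than these endpoints gives a MAP configuration. To return to $M_r$, undo the flip and then complement all coordinates if $y_r=1$.

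**Fewer constraints.** The proof uses (2) only on the triplets $\{s,t,i\}$, and on $\{s,i,j\}$ and $\{t,i,j\}$ for edges $(i,j)$. For a model with $m$ edges, these $O(n+m)$ inequalities already give a tight relaxation.

**Almost balanced models.** If deleting $X_s$ from $M$ leaves a balanced model, then Theorem 4 applies with $t=0$, for any singleton potentials. The result of Weller et al. (2016) on which the original proof depends is thus a special case.

**Comparison to the flow route.** That route converts an LP point into a fractional cover of frustrated cycles and splits $s$ and $t$ into pairs of terminals. It then applies the two-commodity theorem and converts a separating edge set back into a configuration. Even if the flow theorem is proved by the planar embedding, these reductions come on top of the embedding calculation. Here that calculation acts on the LP point itself and returns the configuration.

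## 6. Conclusion

Tightness of LP+TRI for 2-almost balanced uprooted models follows from the single rounding rule (3). The triplets containing both special variables place the intervals in a common window. The triplets containing one of them bound the disagreement probabilities. The proof requires no analysis of fractional vertices, perturbation, induction or LP duality, and it treats all roots at once.

## Appendix: Details of the Polytopes and Proof of Theorem 3

The identification of TRI with MET is classical (Deza and Laurent, 1997; Wainwright and Jordan, 2008). Rowland and Weller (2017) study the corresponding question for higher-order relaxations. The argument below is the usual elimination of the third moment, written with signs to avoid listing cases.

**Theorem 3.** *All rerootings of $M$ have the same LP+TRI optimum. Consequently, if LP+TRI is tight for one of them, it is tight for all.*

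*Proof.* None of $L$, $\phi^*$ and MET depends on $r$. By Lemma 1(i), it therefore suffices to show that $\mathrm{MET}\subseteq\mathrm{TRI}(M_r)$.

Let $d\in\mathrm{MET}$, put $\rho_{ij}=1-2d_{ij}$, and encode labels as signs $\sigma_i=(-1)^{x_i}$. The inequalities (2) become

$$1+\rho_{ij}\sigma_i\sigma_j+\rho_{ik}\sigma_i\sigma_k+\rho_{jk}\sigma_j\sigma_k\ge0\quad\text{for all signs }\sigma.\tag{5}$$

For $C\subseteq\mathcal V'\setminus\{r\}$ with $|C|\le3$ and $\sigma\in\{\pm1\}^C$, define

$$h_C(\sigma)=1+\sum_{i\in C}\rho_{ri}\sigma_i+\sum_{i,j\in C,\ i<j}\rho_{ij}\sigma_i\sigma_j.$$

If $|C|\le2$, set $q_C=2^{-|C|}h_C$. This is nonnegative: for $|C|\le1$ use $|\rho_{ri}|\le1$, and for $|C|=2$ use (5) on $C\cup\{r\}$ with $\sigma_r=1$.

If $C=\{i,j,k\}$, let $\tau$ minimize $h_C$ among the sign vectors with product $-1$, and set

$$q_C(\sigma)=\tfrac18\bigl(h_C(\sigma)+h_C(\tau)\,\sigma_i\sigma_j\sigma_k\bigr).$$

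When $\sigma$ has product $-1$, this is nonnegative by the choice of $\tau$. Otherwise $8q_C(\sigma)=h_C(\sigma)+h_C(\tau)$, and $\sigma,\tau$ differ in one coordinate or in all three. If they differ only at $k$, say, the sum is $2h_{\{i,j\}}(\sigma_i,\sigma_j)\ge0$. If they differ in all three, it is twice the left side of (5). Thus $q_C\ge0$.

Summing any $q_C$ over a coordinate $\sigma_k$ cancels the terms containing $\sigma_k$ and leaves $q_{C\setminus\{k\}}$. As $q_\emptyset=1$, the $q_C$ form a consistent family of probability distributions. Their marginals are $p(X_i=1)=(1-\rho_{ri})/2=d_{ri}$ and $p(X_i\ne X_j)=(1-\rho_{ij})/2=d_{ij}$. Hence $d\in\mathrm{TRI}(M_r)$. □
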